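# Independent Top-Two Pareto Front Agents Can Miss Almost All of the Pareto Set of an Additive Library

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial molecular libraries can be screened by giving each reaction component its own bandit agent. Saerens et al. [2026] do this for several objectives with *Top-Two Pareto Front Thompson Sampling* (TTPFTS), but their guarantees concern a single agent. We ask whether the multi-agent screen finds the Pareto set if it is never stopped. The answer is no, even for noiseless libraries in which the contributions of the reagents add up. On such libraries, in the absence of ties, every run that settles is successful. However, we construct a three-component, two-objective library on which, with positive probability, the agents drive each other around a permanent cycle. They then never evaluate a fraction $1-\delta$ of the Pareto set, although every reagent is used with positive frequency. Meanwhile, the Bhattacharyya uncertainty metric decays exponentially. The failure holds for every posterior scale and survives small perturbations of the library.

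## 1 Introduction

In *Pareto Set Identification* (PSI), a learner samples arms with vector-valued rewards in order to find those that no other arm dominates [Auer et al., 2016]. In molecular screening there are too many candidates to treat each as an arm. A *synthesis-on-demand* library, however, is a Cartesian product of small reagent pools. Klarich et al. [2024] therefore run one Thompson Sampling agent per pool and credit the score of each product to all of its reagents. Saerens et al. [2026] extend this design to several objectives with TTPFTS, and recover most of the Pareto set of a library of 94 million molecules.

Does such a screen always succeed, given enough time? If reagents interact, one expects local optima. The informative case is an *additive* library, as in the classical model of Free and Wilson [1964]. There, a reagent that is better with one set of partners is better with every set, and the agents randomize independently. We show that the screen can nevertheless fail permanently.

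**Related work.** Single-agent PSI has fixed-confidence [Auer et al., 2016; Kone et al., 2025], fixed-budget [Kone et al., 2024] and anytime [Saerens et al., 2026] guarantees. Saerens et al. point out that their agents face non-stationary rewards, and assess the multi-agent screen empirically. We know of no earlier convergence analysis of it. Multi-agent Thompson Sampling has regret bounds when local rewards are observed [Jin et al., 2024], and Li et al. [2026] study coordination traps under a common reward. For a single learner, the usual cause of failure is that a good arm is starved after bad luck [Fan and Glynn, 2021].

The closest work concerns algorithmic collusion, where correlated play biases the estimates of independent learners in competitive games. The correlation arises from synchronized index policies [Hansen et al., 2021] or from constant-step-size Q-learning [Banchio and Mantegazza, 2022]. For learners that use sample averages in the Prisoner's Dilemma, Douglas et al. [2026] show that the bias can persist if exploration dies out. They also show that dominance is learned correctly if exploration persists and the policies converge, and they design a special rule to show that convergence can fail. We obtain a permanent bias for an existing algorithm, with a common reward and a linear number of samples from every action.

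Our cycle has geometrically growing phases, like the example of Shapley [1964] for fictitious play. Fictitious play itself converges when the players share a scalar payoff [Monderer and Shapley, 1996]. The threshold dynamics we use resemble the switching networks of Glass and Pasternack [1978].

**Contributions.** We prove that the screen succeeds on a tie-free additive library unless at least two agents oscillate forever. Next, we show that such an oscillation can occur and can hide an arbitrarily large fraction of the Pareto set. Its cause is a Simpson's paradox [Simpson, 1951] that the two-front sampling rule keeps renewing. Finally, we show that the uncertainty metric of Saerens et al. does not detect the failure.

## 2 Multi-Agent PSI Setting

A vector *dominates* another if it is at least as large in every coordinate and larger in one. The *first front* $F_1$ of a finite family consists of its undominated members. The *second front* $F_2$ is the first front of the remaining members.

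**Definition 2.1 (Library).** Let $\mathcal A_1,\dots,\mathcal A_M$ be disjoint finite *pools* of *reagents*. A *product* consists of one reagent from each pool. A *library* is a map $f$ from products to $\mathbb R^d$. Its Pareto set $\mathcal S^\star$ is the first front of the products.

**Definition 2.2 (Additive Library).** A library is *additive* if $f(a_1,\dots,a_M)=\sum_c v(a_c)$ for some values $v(a)\in\mathbb R^d$. It is *tie-free* if no two reagents of a pool have the same value in any objective.

Evaluations are noiseless. As in Saerens et al. [2026], the recommendation $\widehat{\mathcal S}_t$ is the first front of the products evaluated up to time $t$. Its quality is the Jaccard score
$$J_t=\frac{|\widehat{\mathcal S}_t\cap\mathcal S^\star|}{|\widehat{\mathcal S}_t\cup\mathcal S^\star|}.$$

## 3 Algorithm

The screen starts with a *warm-up*, which is a finite list of products that uses every reagent. Time counts all evaluations. Let $N_a(t)$ be the number of evaluations up to time $t$ that used reagent $a$, and let $\widehat\mu_a(t)$ be their average reward.

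**Algorithm 1 (Multi-agent TTPFTS of Saerens et al.).** Fix $\sigma>0$ and $\rho\in(0,1)$. In each round $t+1$ after the warm-up, every agent $c$ independently does the following.

1. Draw $\widetilde\mu_a\sim\mathcal N\big(\widehat\mu_a(t),\,\sigma^2\,\mathrm{Id}/N_a(t)\big)$ independently for $a\in\mathcal A_c$.
2. Compute the fronts $F_1,F_2$ of these draws.
3. Choose $A_{c,t+1}$ uniformly from $F_1$ with probability $\rho$, and uniformly from $F_2$ otherwise. If $F_2$ is empty, use $F_1$.

All agents then observe $f(A_{1,t+1},\dots,A_{M,t+1})$.

This Gaussian posterior is the one used in the theoretical analysis of Saerens et al. Their molecular experiment has $M=3$, $d=2$ and $\rho=1/2$.

## 4 Theoretical Guarantees

Let $o_c(t)$ be the conditional expectation of $v(A_{c,t})$ given the first $t-1$ rounds. We say that agent $c$ *settles* if $o_c(t)$ converges.

**Theorem 4.1 (Settled Runs).** *Let $f$ be additive and tie-free. Almost surely on the event that at most one agent fails to settle, $\widehat{\mathcal S}_t=\mathcal S^\star$ for all large $t$.*

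This is an analogue of Proposition 3 of Douglas et al. [2026], and it needs no forced exploration. It shows that the screen has no incorrect equilibrium. Our main result is that the screen need not reach an equilibrium.

**Theorem 4.2 (Hidden Pareto Set).** *Let $M=3$, $d=2$, $\rho=1/2$ and $\delta\in(0,1)$. There are a tie-free additive library $f_0$, a set $\mathcal H$ of products, and constants $\xi,c_0>0$ such that the following holds for every library $f$ with $\|f-f_0\|_\infty\le\xi$. First,*
$$\mathcal H\subseteq\mathcal S^\star,\qquad |\mathcal H|\ge(1-\delta)|\mathcal S^\star|.$$
*Second, for every $\sigma>0$ and every warm-up, there is an event of positive probability on which:*

- *(a) no product of $\mathcal H$ is evaluated after the warm-up;*
- *(b) for all large $t$, every reagent has $N_a(t)\ge c_0t$, and the sample means of distinct reagents of a pool are at least $c_0$ apart;*
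- *(c) pools 1 and 2 each contain a reagent that occurs in every product of $\mathcal H$, yet has a dominated sample mean for all large $t$.*

*If the warm-up avoids $\mathcal H$, then $\sup_tJ_t\le\delta$ on this event. For some warm-up avoiding $\mathcal H$, the event has probability at least $1-\delta$.*

The first two pools alone give the same conclusions (a)–(c) for $M=2$, with $\mathcal H$ a single Pareto optimal product. By Theorem 4.1, one agent cannot fail in this way.

**Remark 4.3 (Other Samplers).** Theorem 4.2 also holds for Student-$t$ posteriors, provided the warm-up makes them proper and nondegenerate. In addition, (b) and (c) remain true if each agent explores uniformly with a sufficiently small constant probability. Forced exploration eventually evaluates everything, but it need not correct the agents' estimates.

The mechanism is as follows. When the two fronts have different sizes, their members are sampled at different rates. Two nearly tied reagents then average the partners' contributions with different weights. We arrange that their apparent order is decided by whether the partners' running average exceeds a threshold, so the pair acts as a switch. A closed switch pushes other reagents out of the top two fronts. This changes the agent's own contribution and, in turn, operates its partner's switches.

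Two pools built from such switches keep each other rotating. Each contains a Pareto optimal reagent $z$ that is sampled only while the partner's contribution to the first objective is low, so $z$ always looks dominated. The two reagents $z$ are sampled in disjoint parts of the cycle and are never combined.

The proofs are organized as follows.

| Appendix | Content |
|---|---|
| A | Proof of Theorem 4.1 |
| B | The library, its fronts and its Pareto set |
| C | A threshold rule produces a cycle, and the cycle enforces the rule |
| D | The random process follows the cycle, proving Theorem 4.2 and Remark 4.3 |

## 5 Uncertainty Quantification

Saerens et al. [2026] assign to each product the concatenation of its reagents' posteriors. Their metric $\mathcal U_t$ averages the Bhattacharyya coefficient over pairs of products, one from each of the two leading fronts. They suggest ending the screen once it is small.

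**Corollary 5.1 (Undetected Failure).** *On the event of Theorem 4.2, $\mathcal U_t\le\exp\{-c_0^3t/(8\sigma^2)\}$ for all large $t$. If the warm-up avoids $\mathcal H$, the rule that stops when $\mathcal U_t\le u$ returns a Jaccard score of at most $\delta$ with a probability bounded away from zero, uniformly in $u>0$.*

*Proof.* Two Gaussians with mean difference $\Delta$ and average covariance $\Sigma$ have Bhattacharyya coefficient at most $\exp(-\Delta^\top\Sigma^{-1}\Delta/8)$. Distinct products differ in a reagent. By (b), $\|\Delta\|\ge c_0$ and all variances are at most $\sigma^2/(c_0t)$. The rule therefore stops on the event of Theorem 4.2, which does not depend on $u$. ∎

## 6 Discussion

The single-agent guarantees of TTPFTS do not extend to the multi-agent screen, even without noise or interactions. More data does not help, because the sampling rule keeps producing the bias.

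The result has limits. The pools are very large and specially designed, and we treat only $\rho=1/2$. For an arbitrary warm-up we prove only that the failure probability is positive, and it may be extremely small. The hidden products have nearly equal values, so the theorem concerns exact identification and the Jaccard score rather than hypervolume. It does not conflict with the experiments of Saerens et al.

Two questions remain open. Can failure be likely after a uniformly random warm-up? Can it occur on an additive library with a single objective?

## References

- P. Auer, C.-K. Chiang, R. Ortner, M. Drugan. Pareto front identification from stochastic bandit feedback. *AISTATS*, 2016.
- M. Banchio, G. Mantegazza. Artificial intelligence and spontaneous collusion. arXiv:2202.05946, 2022.
- M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
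- C. Douglas, F. Provost, A. Sundararajan. The illusion of collusion. arXiv:2411.16574, version of February 2026.
- L. Fan, P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- S. M. Free, J. W. Wilson. A mathematical contribution to structure-activity studies. *J. Med. Chem.* 7, 1964.
- L. Glass, J. S. Pasternack. Stable oscillations in mathematical models of biological control systems. *J. Math. Biol.* 6, 1978.
- K. Hansen, K. Misra, M. Pai. Algorithmic collusion: supra-competitive prices via independent algorithms. *Marketing Science* 40, 2021.
- T. Jin, H.-L. Hsu, W. Chang, P. Xu. Finite-time frequentist regret bounds of multi-agent Thompson sampling on sparse hypergraphs. *AAAI*, 2024.
- K. Klarich, B. Goldman, T. Kramer, P. Riley, W. P. Walters. Thompson sampling: an efficient method for searching ultralarge synthesis on demand databases. *J. Chem. Inf. Model.* 64, 2024.
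- C. Kone, E. Kaufmann, L. Richert. Bandit Pareto set identification: the fixed budget setting. *AISTATS*, 2024.
- C. Kone, M. Jourdan, E. Kaufmann. Pareto set identification with posterior sampling. *AISTATS*, 2025.
- M. Li, W. Lai, H. Wang. Characterizing oblivious common-reward multi-player bandits: universal stationarity, coordination traps, and certified global rates. arXiv:2610.29673, 2026.
- D. Monderer, L. S. Shapley. Fictitious play property for games with identical interests. *J. Econ. Theory* 68, 1996.
- L. Saerens, B. Silue, E. Litsa, P. Vrancx, P. Libin. Bayesian anytime Pareto set identification for multi-objective multi-armed bandits. arXiv:2606.18785, 2026.
- L. S. Shapley. Some topics in two-person games. *Advances in Game Theory*, 1964.
- E. H. Simpson. The interpretation of interaction in contingency tables. *J. R. Stat. Soc. B* 13, 1951.

## A Theoretical Analysis: Settled Runs

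*Proof of Theorem 4.1.*

**1. Every reagent is used infinitely often.** Sample means are bounded, and posterior variances are at most $\sigma^2$. As long as $N_a\le k$, the draw of $a$ is therefore the largest of its pool in the first objective with probability at least some $c(k)>0$. In that case $a$ is selected with probability at least $\rho/|\mathcal A_c|$. The conditional Borel–Cantelli lemma gives $N_a(t)\to\infty$.

**2. An agent whose partners settle also settles.** Let $a\in\mathcal A_c$. Given the past, the agents choose independently. Hence the vectors
$$\sum_{c'\ne c}\big(v(A_{c',s})-o_{c'}(s)\big),$$
listed at the successive rounds $s$ after the warm-up that use $a$, are bounded martingale differences. Their average tends to zero almost surely.

If $\sum_{c'\neq c}o_{c'}(t)\to w$, it follows that $\widehat\mu_a(t)\to v(a)+w$ for all $a\in\mathcal A_c$. There are no ties, so the draws have the true fronts with conditional probability tending to one. The selection probabilities of agent $c$ thus converge, with limit at least $\rho/|\mathcal A_c|$ on each undominated reagent.

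**3. Recommendation.** Apply Step 2 to the possibly exceptional agent, and then to all agents. A Pareto optimal product uses only undominated reagents, so its conditional probability of evaluation has a positive limit. All of $\mathcal S^\star$ is eventually evaluated, and from then on $\widehat{\mathcal S}_t=\mathcal S^\star$. ∎

## B Theoretical Analysis: The Library

### B.1 Parameters

Let $n$ be a sufficiently large integer, and put
$$\eta=n^{-1/3},\qquad \epsilon=n^{-1/2},\qquad \gamma=n^{-3/2},\qquad \theta=n^{-5/2}.$$
In Appendices B and C, the constants in $O,\Omega,\Theta$ are absolute. Indices $k,l$ are taken modulo 4. Define
$$u_0=(1,0),\quad u_1=(0,1),\quad u_2=-u_0,\quad u_3=-u_1,\qquad I_k=u_k+3u_{k+1}.$$
Thus $I_0=(1,3)$, $I_1=(-3,1)$, $I_2=(-1,-3)$ and $I_3=(3,-1)$.

A *switch of type $k$* is a pair of reagents $(x,y)$. They are nearly tied in the *sensed* objective, which is the first for even $k$ and the second for odd $k$. In the other objective, $x$ is larger.

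### B.2 The first two pools

Both pools follow one design, which depends on two vectors $G=(G',G'')$ and $R=(R',R'')$:
$$\text{pool 1: } G=(2,-4),\ R=(2,1);\qquad \text{pool 2: } G=(4,2),\ R=(-1,2).$$
In both cases $R'\le G'$ and $R''\ge G''$. Every reagent has a *site* $i\in\mathbb Z$ and an *offset* of sup-norm at most 5. Its value is $(100i,-100i)$ plus its offset.

**Core.** Site 0 holds one switch $(x_k,y_k)$ of each type and eleven *passive* reagents, which are listed in the last five rows.

| Reagent | Objective 1 | Objective 2 |
|---|---|---|
| $x_2$ | $G'-\epsilon$ | $R''+12\epsilon$ |
| $y_2$ | $G'-\epsilon$ | $R''+11\epsilon$ |
| $x_1$ | $G'+4\epsilon$ | $R''+9\epsilon$ |
| $y_1$ | $G'+3\epsilon$ | $R''+9\epsilon$ |
| $x_0$ | $G'+5\epsilon$ | $R''+8\epsilon$ |
| $y_0$ | $G'+5\epsilon$ | $R''+7\epsilon$ |
| $x_3$ | $G'+5\epsilon+2\gamma$ | $G''-\epsilon$ |
| $y_3$ | $G'+5\epsilon+\gamma$ | $G''-\epsilon$ |
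| $q$ | $R'-8\epsilon$ | $R''+10\epsilon$ |
| $r_i$, $1\le i\le6$ | $R'-(8-i)\epsilon$ | $R''+(7-i)\epsilon$ |
| $g$ | $G'$ | $G''$ |
| $h_i$, $i=1,2$ | $G'+i\epsilon$ | $G''-(1+i)\epsilon$ |
| $z$ | $G'+5\epsilon+3\gamma$ | $G''-4\epsilon$ |

**Copies.** Put $(D_0,D_1,D_2,D_3)=(G,3G,7R,0)$. For $k=0,1,2$, each of the two sites $\pm(k+1)$ holds a switch $(x,y)$ of type $k$, called a *copy*, and two passive reagents. Their offsets are $-D_k/4$ plus the following vectors, written in (sensed, other) coordinates:
$$x:\ (0,\epsilon),\qquad y:\ (\theta,0),\qquad \text{passive: } (-\epsilon,-2\epsilon),\ (-2\epsilon,-\epsilon).$$

**Ballast.** Site 4 holds an *upper* reagent with offset $(5\epsilon,5\epsilon)$ and four *lower* reagents with offsets $(i\epsilon,-i\epsilon)$, $1\le i\le4$. Each of the $2n$ sites $\pm5,\dots,\pm(n+4)$ holds an upper reagent with offset $(\epsilon,\epsilon)$ and a lower reagent with offset $0$.

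Finally, move every value by at most $n^{-4}$, so that no two products of the two pools tie in either objective.

### B.3 Modes and signals

The draws will respect the designed order, apart from the switches and the position of $z$. The next definition records this.

**Definition B.1 (Standard Family).** A family of points indexed by a pool is *standard* if the following hold.

- Points at different sites are incomparable.
- Within a nonzero site, the dominance relations are those of the values, except that the $x$ of a copy may dominate its $y$.
- The core is ordered in objectives 1 and 2, respectively, as
$$q<r_1<\dots<r_6<\{x_2,y_2\}<g<h_1<h_2<y_1<x_1<z<\{x_0,y_0\}<y_3<x_3,$$
$$x_2>y_2>q>\{x_1,y_1\}>x_0>y_0>r_1>\dots>r_6>g>\{x_3,y_3\}>h_1>h_2>z,$$
where the order within braces is arbitrary.

A switch is *closed* if $x$ dominates $y$, and *open* otherwise. A *mode* is an assignment of these states to the ten switches. Its *core set* $C$ is the set of types of the closed core switches. The *pure mode* $C$ closes exactly the switches whose type lies in $C$.

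In a standard family, the passive reagents are pairwise incomparable and dominate nothing. Members of different switches are also incomparable. The types $k$ for which $y_k$ dominates a passive core reagent are
$$q:\{2\},\qquad r_i:\{0,1,2\},\qquad g:\{0,1\},\qquad h_i:\{0,1,3\},\qquad z:\{0,3\}.\tag{1}$$
The mode therefore determines the fronts:

- $F_1$ consists of all the $x$'s, the $y$'s of open switches, and the upper reagents.
- $F_2$ consists of the $y$'s of closed switches, the lower reagents, and the passive reagents that lie under no $y$ of a closed switch.

We call the passive reagents in $F_2$ *active*. Since $\rho=1/2$, a member $a$ of $F_i$ is selected with probability
$$p_a=\frac1{2|F_i|}=\frac{1+O(1/n)}{4n}.\tag{2}$$

**Lemma B.2 (Front Sizes and Signals).** *Let $c\in\{1,2\}$.*

1. *The difference $|F_2|-|F_1|$ is zero if $C=\{k,k+1\}$. It is negative if $C=\{0\}$ or $\{1\}$, and positive if $C=\{2\}$ or $\{3\}$.*
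2. *There is a vector $o_c^0$ such that the signal $\frac{4n}3\big(\sum_ap_av(a)-o_c^0\big)$ is $O(1)$ in every mode of pool $c$. In the pure modes $\{k,k+1\}$ and $\{k+1\}$ it equals $I_{k+c+1}+O(\epsilon)$.*

*Proof.* The site of a copy contributes two reagents to each front when the copy is open, and one to each when it is closed. The ballast contributes 3 to $|F_2|-|F_1|$. Hence
$$|F_2|-|F_1|=2|C|-5+\#\{\text{active core reagents}\}.$$
Let $\Sigma(C)$ be the sum of the values of the active core reagents, plus $\sum_{k\in C}D_k$. From (1) we obtain the following table, which proves part 1.

| $C$ | Active core reagents | $\lvert F_2\rvert-\lvert F_1\rvert$ | $\Sigma(C)$ up to $O(\epsilon)$ |
|---|---|---|---|
| $\{0,1\}$ | $q$ | $0$ | $4G+R$ |
| $\{1\}$ | $q,z$ | $-1$ | $4G+R$ |
| $\{1,2\}$ | $z$ | $0$ | $4G+7R$ |
| $\{2\}$ | $g,h_1,h_2,z$ | $1$ | $4G+7R$ |
| $\{2,3\}$ | $g$ | $0$ | $G+7R$ |
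| $\{3\}$ | $q,r_1,\dots,r_6,g$ | $5$ | $G+7R$ |
| $\{3,0\}$ | $q$ | $0$ | $G+R$ |
| $\{0\}$ | $q$ | $-2$ | $G+R$ |

Up to $O(n^{-3})$, the values at the sites with $|i|\ge5$ sum to $2n(\epsilon,\epsilon)$ in $F_1$ and to $0$ in $F_2$. There are $O(1)$ other reagents, each of value $O(1)$, and all non-passive reagents lie in $F_1\cup F_2$. By (2),
$$4n\sum_ap_av(a)=\text{const}+\sum_{a\text{ active}}v(a)+O(\epsilon),$$
where the constant does not depend on the mode.

For $k=0,1,2$, the four passive reagents of the copies of type $k$ have total value $-D_k+O(\epsilon)$. In the pure mode $C$, the last sum is therefore $\Sigma(C)-\sum_kD_k+O(\epsilon)$. Choose $o_c^0$ so that the signal in this mode is
$$\tfrac13\big(\Sigma(C)-\tfrac52G-4R\big)+O(\epsilon).$$
The four pairs of rows give $G/2-R$, $G/2+R$, $-G/2+R$ and $-G/2-R$. These are $I_2,I_3,I_0,I_1$ for pool 1, and $I_3,I_0,I_1,I_2$ for pool 2. ∎

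### B.4 The third pool and the Pareto set

Let $z_c$ be the reagent $z$ of pool $c$, and put $Q^\star=v(z_1)+v(z_2)$. The third pool is chosen so that most Pareto optimal products contain both $z_1$ and $z_2$.

**Lemma B.3 (Hidden Products).** *The product $(z_1,z_2)$ is Pareto optimal in the two-pool library. Moreover, there is a third pool, any two of whose reagents are strictly and oppositely ordered by the two objectives, with the following property. Some set $\mathcal H\subseteq\mathcal S^\star$ of products containing both $z_1$ and $z_2$ has $|\mathcal H|\ge(1-\delta)|\mathcal S^\star|$. These conclusions persist under small perturbations of the library.*

*Proof.* In each pool, the offset of $z$ has the strictly largest first coordinate. This is clear in the core. Elsewhere that coordinate is $O(\epsilon)$, or is within $O(\epsilon)$ of $-G'/4$, $-3G'/4$ or $-7R'/4$, and each of these is less than $G'$.

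Let $Q,Q'$ be the values of two products of the first two pools, not both equal to $(z_1,z_2)$. Then
$$Q+Q'-2Q^\star\ \text{ has a negative coordinate.}\tag{3}$$
Indeed, if the four sites sum to zero, the first coordinate is negative. Otherwise some coordinate is at most $-100+40$. Taking $Q'=Q^\star$ proves the first claim.

Let $V$ be the set of the other Pareto optimal values of the two-pool library. For a small $\tau>0$ and an integer $m$, let the third pool consist of

- one *cover* of value $Q-Q^\star+(\tau,\tau)$ for each $Q\in V$;
- $m$ *variants* of values $\frac{i\tau}{2m}(1,-1)$, $1\le i\le m$.

For small $\tau$ these are ordered as required, because distinct Pareto optimal values are. Let $\mathcal H$ consist of the $m$ products formed by $z_1$, $z_2$ and a variant. By (3), for small $\tau$, each of them exceeds every other product in at least one objective. Thus $\mathcal H\subseteq\mathcal S^\star$.

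Consider any other product that uses a variant. Its two-pool part is either below $Q^\star$ in both objectives, or at most some $Q\in V$. In the first case, a member of $\mathcal H$ exceeds the product in both objectives. In the second case, $(z_1,z_2)$ combined with the cover of $Q$ does. Therefore
$$|\mathcal S^\star\setminus\mathcal H|\le|\mathcal A_1||\mathcal A_2||V|.$$
This bound does not depend on $m$, so we may take $m$ large. All the comparisons that establish membership or non-membership of $\mathcal S^\star$ are strict, which gives persistence. ∎

This defines $f_0$ and $\mathcal H$.

## C Theoretical Analysis: The Deterministic Cycle

### C.1 Schedules and the threshold rule

Fix a starting time $T_0\ge n$. A *schedule* assigns a probability distribution over modes to each agent $c\in\{1,2\}$ in each round $s>T_0$. A mode is *used* in a round if it has positive probability there.

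Let $p_a(s)$ be the resulting probability of selecting $a$. Let $w_c(s)$ be the signal *received* by agent $c$, that is, the mean signal of the other agent. For initial vectors $S_1,S_2$ chosen below, put
$$E_{c,k}(t)=\Big\langle S_c+\sum_{T_0<s\le t}w_c(s),\ u_k\Big\rangle-t.$$
Then
$$E_{c,k}(t)+E_{c,k+2}(t)=-2t.\tag{4}$$
Receiving $I_k$ for one round changes $E_{c,k-1}$, $E_{c,k}$ and $E_{c,k+1}$ by $-4$, $0$ and $2$, respectively.

**Definition C.1 (Threshold Rule).** The rule holds in round $t+1$ if every mode used by each agent $c$ satisfies:

- **(R1)** every switch of type $k$ is closed if $E_{c,k}(t)\ge\eta t$, and open if $E_{c,k}(t)\le-\eta t$;
- **(R2)** a copy is closed only if the core switch of the same type is closed.

Call a time $T$ *ready* for a moving agent $c$ with index $k$ and a resting agent $c'=3-c$ with index $l$ if $k=l+c'+1$ and
$$X=\frac{E_{c,k}(T)}T\in\Big[\frac12,\frac32\Big],\qquad Y=\frac{E_{c',l}(T)}T\in\Big[\frac18,1\Big],$$
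$$Z=\frac{E_{c,k-1}(T)}T\in\Big[\frac1{32},1\Big],\qquad \frac{E_{c',l+1}(T)}T\in[\eta,2\eta].$$
At $T=T_0$ these conditions constrain two orthogonal coordinates of each $S_c$. We fix $S_1,S_2=O(T_0)$ so that $T_0$ is ready.

### C.2 The rule produces a cycle

The next lemma says that one agent advances by a quarter turn while the other waits, after which they exchange roles.

**Lemma C.2 (One Move).** *Let $T$ be ready, and let $T'$ be the first $t>T$ with $E_{c,k+1}(t)\ge\eta t$. Suppose the rule holds in the rounds of $(T,T']$. Then $2T\le T'\le3T$, and $T'$ is ready for the moving agent $c'$ with index $l+1$ and the resting agent $c$ with index $k$. During $(T,T']$:*

1. *Agent $c'$ uses only the pure mode $\{l,l+1\}$, and agent $c$ receives $I_k+O(\epsilon)$.*
2. *Every mode used by agent $c$ has core set $\{k-1,k\}$, $\{k\}$ or $\{k,k+1\}$. If its core set is $\{k\}$, it is pure.*
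3. *Outside $O(\eta T)$ exceptional rounds, agent $c$ uses only the pure mode $\{k-1,k\}$ before $T'/2$ and only the pure mode $\{k\}$ afterwards, and agent $c'$ receives $I_l+O(\epsilon)$.*

*Proof.* Put $\lambda=2+Z/2\in[2+\frac1{64},\frac52]$. We prove part 1 by induction over the rounds up to $\min(T',3T)$. It holds in round $T+1$ by readiness, (4), (R1) and Lemma B.2.

**1. The moving agent.** Suppose part 1 holds through round $t$. For $T\le s\le t$, with errors $O(\epsilon T)$,
$$E_{c,k}(s)=XT,\qquad E_{c,k-1}(s)=4\big(\tfrac12\lambda T-s\big),\qquad E_{c,k+1}(s)=2(s-\lambda T).\tag{5}$$
In particular $t\le\lambda T+O(\eta T)$, since $t\le T'$.

By (R1) and (4), all switches of type $k$ are closed and all of type $k+2$ are open. Also, the types $k-1$ and $k+1$ are never closed together. With (R2), this gives part 2.

By (5), the mode is pure $\{k-1,k\}$ until $\frac12\lambda T-O(\eta T)$. It is pure $\{k\}$ from $\frac12\lambda T+O(\eta T)$ until $\lambda T-O(\eta T)$. In both modes the signal is $I_{k+c}+O(\epsilon)$, and $k+c=l+4$. So agent $c'$ receives $I_l+O(\epsilon)$ outside $O(\eta T)$ rounds, none of which precedes $1.005\,T$.

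**2. The resting agent.** It follows that, for $T\le s\le t$,
$$E_{c',l}(s)=YT+O(\eta T),\qquad E_{c',l+1}(s)=2(s-T)+O(\eta T).\tag{6}$$
The first quantity exceeds $\eta s$. The second starts at no less than $\eta T$ and gains at least 1 per round until $1.005\,T$. After that time it exceeds $\eta s$ by (6). Both are thus at least $\eta t$ at time $t$. By (R1) and (4), part 1 holds in round $t+1$.

**3. Readiness.** Equation (5) now gives $T'=\lambda T+O(\eta T)\in[2T,3T]$, and part 3 follows. Also
$$\eta T'\le E_{c,k+1}(T')\le\eta T'+3\le2\eta T'.$$
By (5) and (6), the new triple $(X,Y,Z)$ is within $O(\eta)$ of
$$\Big(2-\frac2\lambda,\ \frac X\lambda,\ \frac Y\lambda\Big)\in\Big[1,\frac65\Big]\times\Big[\frac15,\frac34\Big]\times\Big[\frac1{20},\frac12\Big].$$
This box lies in the interior of the required one. Finally, $l+1=k+c+1$ modulo 4. ∎

A schedule that obeys the rule thus splits into *moves* with endpoints $T_0<T_1<\cdots$, and the pattern repeats every eight moves. The same description applies if the rule is only known up to a time $t$. Indeed, such a schedule can be continued with the pure modes
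$$\{k:E_{c,k}(s-1)\ge0\}\quad\text{in round }s,\tag{7}$$
which obey the rule.

We say that an agent *has index $k$* during a move that it makes with index $k$ and during the rest that follows. Its switches of type $k$ are closed throughout this period.

**Corollary C.3 (Disjoint Activity).** *Under the rule, $p_{z_1}(s)\,p_{z_2}(s)=0$ in every round $s$.*

*Proof.* The moving agent has type $k$ closed, and the resting agent has types $l$ and $l+1$ closed. Since $k\in\{l+2,l+3\}$, these are three distinct types, so one of them is 0 or 3. Now use (1). ∎

### C.3 The cycle enforces the rule

For a reagent $a$ of pool $c\in\{1,2\}$, put
$$P_a(t)=\sum_{T_0<s\le t}p_a(s),\qquad b_a(t)=\frac1{P_a(t)}\sum_{T_0<s\le t}p_a(s)\,w_c(s).$$
Up to a translation common to the pool, $v(a)+\frac3{4n}b_a(t)$ is the sample mean that the schedule predicts for $a$. The next lemma shows that draws near these predictions reproduce the rule.

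**Lemma C.4 (Self-Enforcement).** *Suppose the rule holds through round $t\ge nT_0$, and fix $c\in\{1,2\}$. Then $P_a(t)=\Theta(t/n)$ for every $a\in\mathcal A_c$. Consider any family of points within sup-distance $n^{-3}$ of the predictions $v(a)+\frac3{4n}b_a(t)$. This family is standard, its points are at least $\gamma/2$ apart, and its mode satisfies (R1) and (R2) for round $t+1$.*

*Proof.* We drop the subscript $c$ and the argument $t$.

**1. Weights.** At least eight moves are complete, and each of the last eight ended after $3^{-8}t$. By Lemma C.2(3), the agent has spent $\Omega(t)$ rounds in each pure mode $\{k\}$. Every reagent lies in $F_1\cup F_2$ in one of these modes, so $P_a=\Theta(t/n)$.

Let $\bar w$ be the unweighted average of $w(s)$ over $(T_0,t]$. Signals are bounded, so $b_a=O(1)$ for all $a$. By (2) and $t\ge nT_0$,
$$b_a=\bar w+O(1/n)\ \text{ for non-passive }a,\qquad \langle\bar w,u_k\rangle-1=\frac{E_k}t+O(1/n).\tag{8}$$

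**2. The bias of $z$.** Put $\varphi(s)=\langle w(s),u_2\rangle-1$, which is the increment of $E_2$. The moves grow geometrically, so there are $O(\eta t)$ exceptional rounds in total. Outside them, up to $O(\epsilon)$,
$$\varphi=2,\ 0,\ -4,\ -2\quad\text{when the agent has index }1,\ 2,\ 3,\ 0,\text{ respectively.}$$

Let $T_j\in[3^{-8}t,t]$ be the end of the agent's last completed move with index 1. Let $L=\min(t,T_{j+1})-T_j$ be the elapsed length of the rest that follows.

By (1), $z$ is active only at indices 1 and 2, where $\varphi$ is nonnegative up to the stated errors. It is active in the non-exceptional rounds of $(T_j/2,\,T_j+L]$, where $\varphi=2+O(\epsilon)$. Hence
$$\sum_{T_0<s\le t}4n\,p_z(s)\,\varphi(s)\ge T_j+2L-O(\eta t).$$

On the other hand, $E_2(T_j)=O(\eta t)$. Up to the same errors, $E_2$ gains $2L$ during the rest and does not increase at indices 2, 3 and 0. During an unfinished move with index 1, it is below $\eta t$ by the definition of the move's endpoint. In all cases,
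$$E_2\le2L+O(\eta t).$$

Since $4nP_z\le(1+O(1/n))t$, these two bounds give
$$\langle b_z,u_2\rangle-1\ \ge\ \frac{E_2}t+3^{-8}-O(\eta).$$
By (8), the first coordinate of $b_z$ is below that of $\bar w$ by $\Omega(1)$.

**3. The order.** All shifts $\frac3{4n}b_a$ are $O(1/n)=o(\epsilon)$, so they preserve every designed gap of size at least $\epsilon$. By (8), the shifts of non-passive reagents differ by $O(n^{-2})=o(\gamma)$. They therefore preserve $\{x_0,y_0\}<y_3<x_3$ in objective 1.

By Step 2, $z$ moves down in objective 1 by $\Theta(1/n)$ relative to the non-passive reagents. Since $\gamma\ll1/n\ll\epsilon$, it lands between $x_1$ and $\{x_0,y_0\}$. Errors of size $n^{-3}$ affect none of these comparisons. The family is thus standard, and any two of its points differ by at least $\gamma/2$ in some objective.

**4. The switches.** Let $(x,y)$ be a switch of type $k$. In a given mode, $p_y\ne p_x$ only if the switch is closed and $|F_1|\ne|F_2|$. By Lemmas B.2 and C.2, the only mode ever used in which this happens is the pure mode $\{k\}$.

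Whenever that mode is used, the agent receives $I_k+O(\epsilon)$. In it, $p_y-p_x=\pm\Theta(n^{-2})$, with the plus sign for $k=0,1$ and the minus sign for $k=2,3$. By Step 1,
$$\kappa=\frac{P_y-P_x}{P_y}=\pm\Theta(1/n),$$
with the same sign. Since $\sum_sp_x(s)(w(s)-b_x)=0$,
$$b_y-b_x=\frac1{P_y}\sum_s\big(p_y(s)-p_x(s)\big)\big(w(s)-b_x\big)=\kappa\,\big(I_k-\bar w+O(\epsilon)\big).$$

The unit vector of the sensed objective is $\operatorname{sign}(\kappa)\,u_k$, and $\langle I_k,u_k\rangle=1$. By (8), the sensed coordinate of $\frac3{4n}(b_x-b_y)$ is
$$\Delta_k=\frac{3|\kappa|}{4n}\Big(\frac{E_k}t+O(\epsilon)\Big),\qquad\text{where }\ \frac{3|\kappa|}{4n}=\Theta(n^{-2}).$$
All switches of type $k$ have had the same $p_x$ and $p_y$ in every round, so they share the same number $\Delta_k$.

In the given family, the lead of $x$ over $y$ in the sensed objective is
$$\Delta_k+O(n^{-3})\ \text{ in the core},\qquad \Delta_k-\theta+O(n^{-3})\ \text{ in a copy}.$$
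A switch is closed exactly when this lead is nonnegative. Now (R1) follows from $\eta\gg\epsilon$ and $\eta n^{-2}\gg\theta$, and (R2) follows from $\theta\gg n^{-3}$. ∎

## D End-to-End Assembly

We steer the process into the cycle and then show that the remaining noise is too small to dislodge it. This is the attainability argument of stochastic approximation [Benaïm, 1999], carried out directly.

*Proof of Theorem 4.2.* The library $f_0$ is now fixed. Choose $\zeta\in(0,n^{-3}]$ smaller than one third of every coordinate gap in the third pool. Choose $\xi\le\zeta/4$ small enough for Lemma B.3, which gives the first assertion. Fix $f$, $\sigma$ and a warm-up.

**1. An auxiliary process.** Extend the warm-up by products outside $\mathcal H$ to a length $T_0\ge n$, and let $t_0\ge nT_0$.

In rounds $T_0<s\le t_0$, the agents choose independently. Agents 1 and 2 sample according to the modes (7), and agent 3 samples uniformly.

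Let $p_a(s)$ and $o_c(s)$ be the conditional selection probabilities and mean contributions in the auxiliary process. For $a\in\mathcal A_c$, define $P_a(t)$ as before and put
$$m_a(t)=v(a)+\frac1{P_a(t)}\sum_{T_0<s\le t}p_a(s)\sum_{c'\ne c}o_{c'}(s).$$
In each round $t+1>t_0$, the agents run Algorithm 1 with one change. Each draw $\widetilde\mu_a$ is first projected onto the sup-norm ball of radius $\zeta$ around $m_a(t)$.

**2. The auxiliary process always cycles.** We claim that, on every sample path, agent 3 samples uniformly and the conditional mode distributions of agents 1 and 2 obey the rule. This holds through round $t_0$. Suppose it holds through round $t\ge t_0$.

In pool 3, the vector $m_a(t)-v(a)$ is the same for every reagent. The projected draws are therefore pairwise incomparable, and agent 3 again samples uniformly.

In pools 1 and 2, $m_a(t)$ equals $v(a)+\frac3{4n}b_a(t)$ up to a common translation, because $o_3$ has been constant. Lemma C.4 then gives the rule in round $t+1$, which proves the claim.

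By Corollary C.3, no product of $\mathcal H$ is evaluated after the warm-up. By Lemma C.4, there is a constant $c_1>0$, depending only on $f_0$, such that $P_a(t)\ge2c_1t$ for all reagents and all $t\ge t_0$.

**3. The projections rarely act.** Write $A_s$ for the product evaluated in round $s$. By additivity and the conditional independence of the agents, the processes
$$\sum_{T_0<s\le t}\mathbf 1\{a\in A_s\}-P_a(t),\qquad \sum_{T_0<s\le t}\mathbf 1\{a\in A_s\}f_0(A_s)-P_a(t)\,m_a(t)$$
are martingales. Their increments are bounded by a constant that does not depend on $t_0$.

By the Azuma–Hoeffding inequality and a union bound, all their coordinates are at most $t^{2/3}$ in absolute value for all $t\ge t_0$, with probability tending to one as $t_0\to\infty$. For large $t_0$, this event implies
$$N_a(t)\ge c_1t,\qquad \|\widehat\mu_a(t)-m_a(t)\|_\infty\le\zeta/2\qquad\text{for all }a\text{ and }t\ge t_0.\tag{9}$$
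Here we used $\xi\le\zeta/4$ and the fact that the first $T_0$ rounds have vanishing weight.

When $N_a(t)\ge c_1t$, the next unprojected draw of $a$ is farther than $\zeta/2$ from $\widehat\mu_a(t)$ with conditional probability at most $4\exp\{-c_1\zeta^2t/(8\sigma^2)\}$. This is summable in $t$. So for large $t_0$, with probability at least $1-\delta$, (9) holds and no projection ever changes a draw.

**4. Returning to Algorithm 1.** There is a realization of the first $t_0$ rounds given which this event has conditional probability at least $1-\delta$. Start Algorithm 1 from that history, using the same random seeds. On this event it coincides with the auxiliary process forever.

Property (a) then follows from Step 2. Property (b) holds with $c_0=\min(c_1,\zeta)$, by (9), Lemma C.4 and the choice of $\zeta$. By (9) and Lemma C.4, the sample means of pools 1 and 2 are standard. Thus $x_0$ dominates $z$ in both, which is (c).

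If the original warm-up avoids $\mathcal H$, so does the chosen history. That history is then a warm-up with failure probability at least $1-\delta$.

Finally, Gaussian draws have full support, so every product has positive probability in every round of Algorithm 1. From the original warm-up, Algorithm 1 therefore produces the chosen history with positive probability. This proves the theorem. Omitting agent 3 gives the statement for $M=2$. ∎

*Proof of Remark 4.3.* The posterior was used only through full support and the summable tail bound in Step 3. Rewards are bounded, so a Student-$t$ posterior has scale $O(N_a^{-1/2})$ and $N_a-O(1)$ degrees of freedom. Its probability of a deviation above $\zeta/2$ is again exponentially small in $N_a$.

Now suppose that each agent explores uniformly with probability $\chi$. Define the schedule, $P_a$ and $m_a$ from the selection probabilities before exploration is mixed in. The cycle in Step 2 is unchanged. The two processes in Step 3 acquire a drift of at most $C\chi t$, where $C$ depends only on $f_0$. For small $\chi$, (9) still holds, and (b) and (c) follow as before. ∎
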